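\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mumin}{\mu_{\min}}

\begin{document}
\title{A Short Proof of the Regret Bound for\\ Decentralized Age-of-Information Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age-of-Information (AoI) counts the time-slots since a monitor last heard from a source. Prasad, Jain and Moharir studied $M$ sources that share $N$ channels of unknown quality without coordinating. Their main theorem bounds the AoI regret of the Distributed Learning with Fairness (DLF) policy by $O(M^2N\log^2T)$. We give a short proof of this theorem. It consists of a one-step recursion for the excess age, an average over the sources in a collision, and the observation that the confidence interval DLF selects contains the mean it is aiming for. The only outside result used is Hoeffding's inequality. The proof gives an explicit bound for every horizon $T>N$, and it accounts for the fact that a source learns nothing from a collision it loses.
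\end{abstract}

\section{Introduction}
We study the freshness of updates sent by several sources over a common pool of unreliable channels. Freshness is measured by Age-of-Information (AoI)~\cite{kaul}. When the success probabilities of the channels are unknown, each source faces a multi-armed bandit problem. Two features complicate it: the cost of a lost update persists until the next delivery, and sources that pick the same channel collide.

Prasad, Jain and Moharir~\cite{pjm} formulated this problem and analyzed the DLF policy of Gai and Krishnamachari~\cite{gk14,gk11}. Their main result \cite[Theorem~5]{pjm} bounds the AoI regret of DLF against a round-robin oracle. Its proof expands the expected age as an infinite sum of products and conditions on windows of time-slots free of wrong choices. It then imports a count of wrong choices, which Gai and Krishnamachari obtain by a case analysis. We prove the theorem without these steps.

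\subsection{Our Contribution}
\emph{A recursion for the age:} The amount by which a source's age exceeds the oracle's is erased by every delivery. It grows only when the source misses the oracle's channel. One inequality expresses both facts and replaces the series and the conditioning (Lemma~\ref{lem:age}).

\emph{Collisions charged to the winner:} Colliding sources aim for different channels, so the winner of a large collision is, on average, far from its aim. The winner therefore pays for all the losers, who need not observe anything (Lemma~\ref{lem:collision}).

\emph{Analysis of DLF without cases:} When the confidence intervals are correct, the selected one contains both its own mean and the desired mean. This treats channels that are too good and too bad together (Lemma~\ref{lem:dlf}).

\subsection{Related Work}
Single-source AoI bandits were analyzed by Fatale et al.~\cite{fatale}, and centrally scheduled systems by Atay, Kadota and Modiano~\cite{atay}. Both works couple the learner to the oracle, and \cite{atay} charges each wrong choice for the size and duration of the age discrepancy it creates. Closest to Lemma~\ref{lem:age} is the work of Wang et al.~\cite[Lemmas~2 and~4]{wang} on drifting channels, which uses an age-gap recursion and truncation at a logarithmic level. Lemma~\ref{lem:age} adapts these ideas to our setting. None of these three works involves collisions.

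Lemma~\ref{lem:dlf} is a variant of \cite[Theorem~1 and Corollary~1]{gk11}, and its concentration step is the standard one of Auer, Cesa-Bianchi and Fischer~\cite{auer}. In \cite{gk11}, a user observes the selected channel even after a collision, so every wrong choice yields a sample. This is not so in the model of \cite{pjm}. Simply dividing by the probability of winning a collision would cost an extra factor of $M$. Lemma~\ref{lem:collision}, which we have not seen elsewhere, avoids that loss.

\section{Setting}
\subsection{Our System}
The model is that of \cite{pjm}. There are $M$ sources and $N\ge M$ channels, with success probabilities $\mu_1>\dots>\mu_N=\mumin>0$. We take $N\ge2$, since otherwise there is no choice to make. Time-slot $t$ has three stages.
\begin{enumerate}
\item Each source $m$ selects a channel $n_m(t)$ on the basis of its own history.
\item Each selected channel is \emph{acquired} by one of the sources that selected it, drawn uniformly at random.
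\item Independent states $X_n(t)\sim\mathrm{Ber}(\mu_n)$ are drawn. A source that acquired channel $n$ observes $X_n(t)$, and its update is delivered if $X_n(t)=1$. A source that acquired no channel observes and delivers nothing.
\end{enumerate}
Stages 2 and 3 use fresh randomness. Let $\F_t$ be the history of the whole system through stage 1 of slot $t$, and let $S_m(t)$ indicate a delivery by source $m$ in slot $t$. Under any policy,
\begin{equation}\label{eq:q}
\PP(S_m(t)=1\mid\F_t)\ge q:=\mumin/M .
\end{equation}

\subsection{Metric: Age-of-Information Regret}
\begin{definition}[AoI]
The age of source $m$ evolves as
\[
a_m(t+1)=1+(1-S_m(t))\,a_m(t).
\]
\end{definition}

\begin{definition}[AoI Regret]
Let $a_m(t)$ be the age under policy $\mathcal P$ and $a_m^*(t)$ the age under the oracle of Section~\ref{sec:oracle}. The AoI regret of $\mathcal P$ is
\[
\mathcal R_{\mathcal P}(T)=\sum_{m=1}^M\sum_{t=1}^T\E[a_m(t)-a_m^*(t)].
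\]
\end{definition}

\begin{assumption}[Initial Conditions]\label{as:init}
The sources have been attempting updates in every slot since $t=-\infty$. A policy takes control at $t=1$ and ignores all earlier observations.
\end{assumption}

We use this assumption only through the bound $\E[a_m(1)]\le1/q$, which follows from \eqref{eq:q}.

\section{Analytical Results}
This section describes the oracle and DLF, and then states the theorem.

\subsection{Oracle Policy}\label{sec:oracle}
\begin{definition}[Round-Robin Oracle]
In slot $t$, the oracle assigns to source $m$ the channel
\[
k_m(t)=((m+t)\bmod M)+1 .
\]
We call this channel the \emph{target} of the source.
\end{definition}

We need two properties of the targets. In any one slot they are distinct. Over any $M$ consecutive slots, the targets of one source run through $[M]=\{1,\dots,M\}$. The optimality of the oracle, also studied in \cite{pjm}, plays no role.

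\subsection{Distributed Learning with Fairness (DLF)}
Fix a source. At the start of slot $t$, let $s_n$ be the number of observations of channel $n$ that it holds, and let $\hat\mu_n$ be their average. Its confidence interval $[L_n,U_n]$ has endpoints
\begin{equation}\label{eq:ci}
\hat\mu_n\pm\sqrt{2\log t/s_n},
\end{equation}
and is the whole real line if $s_n=0$. Algorithm~\ref{alg:dlf} states the policy; ties are broken arbitrarily. The initialization in \cite{gk11} cycles modulo $N$ instead of $M$. Our proof covers both versions.

\begin{algorithm}[t]
\DontPrintSemicolon
\For{$t=1,\dots,N$}{
Use channel $((m+t)\bmod M)+1$, and keep only the latest observation of that channel\;}
\For{$t>N$}{
Let $\mathcal O$ consist of the $k_m(t)$ channels with the largest $U_n$\;
Select the channel in $\mathcal O$ with the smallest $L_n$\;
If it is acquired, record the observation\;}
\caption{DLF at source $m$}
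\label{alg:dlf}
\end{algorithm}

\begin{theorem}[Performance of DLF]\label{thm:main}
Let
\[
\Delta=\min\{|\mu_k-\mu_n| : k\in[M],\ n\in[N],\ n\ne k\},
\]
and let $\gamma>0$ satisfy $\prod_{k=1}^M(1-\mu_k)\le e^{-M\gamma}$. Under Assumption~\ref{as:init}, for every $T>N$,
\begin{multline}\label{eq:explicit}
\mathcal R_{\mathrm{DLF}}(T)\le\frac{2M^3}{\mumin^2}\\
+\frac{5M^2N}{\mumin}\Big(\frac{\log T}{\gamma}+M\Big)\Big(\frac{16\log T}{\Delta^2}+\frac3\Delta\Big).
\end{multline}
Consequently, with $c=21/\gamma$ and for all sufficiently large $T$,
\begin{multline}\label{eq:pjm}
\mathcal R_{\mathrm{DLF}}(T)\le\frac{M^2}{\mumin}+\frac{M^2c\log T}{\mumin}\\
\times\Big[1+(N-1)\Big(\frac{8\log T}{\Delta^2}+1+\frac{2\pi^2}{3}\Big)\Big].
\end{multline}
\end{theorem}

Inequality \eqref{eq:pjm} is \cite[Theorem~5]{pjm}, and it gives the scaling $O(M^2N\log^2T)$. Two comments on its parameters are needed.

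First, the statement in \cite{pjm} leaves the constant $c$ unspecified. The proof there works with $1/\gamma$ for $\gamma=-\frac1M\sum_{k\le M}\log(1-\mu_k)$, so our $c$ is an absolute multiple of that quantity. The choice $\gamma=\frac1M\sum_{k\le M}\mu_k$ is always admissible, even if $\mu_1=1$.

Second, our $\Delta$ is the gap used in \cite{gk11}. The formula printed in \cite{pjm} involves only channels in $[M]$, and so omits $\mu_M-\mu_{M+1}$. The theorem holds under that reading too: for any $\delta\ne0$, \eqref{eq:explicit} implies \eqref{eq:pjm} with $\delta$ in place of $\Delta$ and $c=21\delta^2/(\gamma\Delta^2)$.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
We bound the regret by the number of missed targets, and that number by the errors made on acquired channels. Only the last of the three lemmas is specific to DLF.

Say that source $m$ \emph{misses} in slot $t$ if it does not acquire its target, and let $b_m(t)$ indicate this event. Define the \emph{error} of the source by
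\[
g_m(t)=\begin{cases}
|\mu_{n_m(t)}-\mu_{k_m(t)}| & \text{if it acquires } n_m(t),\\
0 & \text{otherwise.}
\end{cases}
\]
An error is either $0$ or lies in $[\Delta,1]$.

\begin{lemma}[Cost of a Miss]\label{lem:age}
For any policy, any source $m$ and any $T\ge2$,
\begin{multline*}
q\sum_{t=1}^T\E[a_m(t)-a_m^*(t)]\\
\le\frac2q+\Big(\frac{\log T}{\gamma}+M\Big)\sum_{t=1}^T\E[b_m(t)].
\end{multline*}
\end{lemma}

\begin{lemma}[The Winner Pays]\label{lem:collision}
For any policy and any slot $t$,
\[
\sum_{m=1}^M\E[b_m(t)]\le\frac5\Delta\sum_{m=1}^M\E[g_m(t)].
\]
\end{lemma}

\begin{lemma}[Errors of DLF]\label{lem:dlf}
Under DLF, for any source $m$ and any $T>N$,
\[
\sum_{t=1}^T\E[g_m(t)]\le N\Big(\frac{16\log T}{\Delta}+3\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:collision} and~\ref{lem:dlf}, the expected number of misses up to time $T$, over all sources, is at most $5MN(16\log T/\Delta^2+3/\Delta)$. Summing Lemma~\ref{lem:age} over $m$ gives \eqref{eq:explicit}.

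The right sides of \eqref{eq:explicit} and \eqref{eq:pjm} are quadratics in $\log T$. Apart from the common factor $M^2/(\mumin\gamma\Delta^2)$, their leading coefficients are $80N$ and $168(N-1)$. The second is larger because $N\ge2$, so \eqref{eq:pjm} holds for all large $T$.
\end{proof}

\subsection{Proofs of the Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:age}]
Drop the index $m$, and run the oracle on the same states $X_n(t)$ as the policy. We may assume $a^*(1)=1$, since lowering the oracle's initial age can only increase the regret. The excess age $e(t)=(a(t)-a^*(t))^+$ satisfies
\begin{equation}\label{eq:step}
e(t+1)\le(1-S(t))\,e(t)+b(t)\,a^*(t).
\end{equation}
Indeed, if the source delivers, then $e(t+1)=0$. If neither the source nor the oracle delivers, then $e(t+1)=e(t)$. If only the oracle delivers, then $b(t)=1$ and $e(t+1)=a(t)\le e(t)+a^*(t)$.

Since $e(t)$ is $\F_t$-measurable, \eqref{eq:q} and \eqref{eq:step} give
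\[
\E[e(t+1)]\le(1-q)\,\E[e(t)]+\E[b(t)a^*(t)].
\]
Summing over $t\le T$ and using $\E[e(1)]\le1/q$, we get
\begin{equation}\label{eq:sum}
q\sum_{t=1}^T\E[e(t)]\le\frac1q+\sum_{t=1}^T\E[b(t)a^*(t)].
\end{equation}

Let $h$ be the least multiple of $M$ with $h\ge(\log T)/\gamma$, so that $h\le(\log T)/\gamma+M$. The event $a^*(t)>h+j$ requires the oracle to fail in the $h+j$ slots before $t$. The last $h$ of them form $h/M$ full rounds, and so they all fail with probability at most $e^{-\gamma h}\le1/T$. Therefore
\[
\E[(a^*(t)-h)^+]\le\sum_{j\ge0}\frac{(1-q)^j}{T}=\frac1{qT}.
\]
Substituting $b(t)a^*(t)\le h\,b(t)+(a^*(t)-h)^+$ into \eqref{eq:sum} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
Condition on $\F_t$, and consider a channel $n$ selected by $J\ge1$ sources. Let $x_1\le\dots\le x_J$ be the numbers $|\mu_n-\mu_k|$, where $k$ runs over their targets. The targets are distinct, so $[\mu_n-x_i,\mu_n+x_i]$ contains at least $i$ of the means $\mu_1,\dots,\mu_M$. These means are at least $\Delta$ apart, and hence $x_i\ge(i-1)\Delta/2$. The winner is uniform, so its error $G$ satisfies
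\[
\E[G\mid\F_t]=\frac1J\sum_{i=1}^Jx_i\ge\frac{(J-1)\Delta}{4}.
\]
The $J-1$ losers all miss. The winner misses only if $G\ge\Delta$. Thus these $J$ sources incur at most $J-1+G/\Delta$ misses, and the conditional mean of this quantity is at most $5\,\E[G\mid\F_t]/\Delta$. Sum over the selected channels and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dlf}]
Fix the source. Call a slot $t>N$ \emph{accurate} if $\mu_n\in[L_n,U_n]$ for every $n$. Whether $X_n(t)$ is kept is settled before it is drawn, so the observations kept for channel $n$ form an initial segment of an i.i.d.\ $\mathrm{Ber}(\mu_n)$ sequence. By Hoeffding's inequality~\cite{hoeffding}, the average of the first $s$ terms of such a sequence differs from $\mu_n$ by more than $\varepsilon$ with probability at most $2e^{-2s\varepsilon^2}$. For $\varepsilon=\sqrt{2\log t/s}$ this is $2t^{-4}$. A union bound over $n\le N$ and $s\le t$ shows that the expected number of inaccurate slots is at most $\sum_{t>N}2Nt^{-3}\le1$. Those slots and the first $N$ slots contribute at most $N+1$ to the expected total error.

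Now take an accurate slot $t\le T$, with target $k$ and selected channel $n$. We claim that
\begin{equation}\label{eq:sandwich}
L_n\le\mu_k\le U_n .
\end{equation}
The upper endpoints $U_1,\dots,U_k$ are all at least $\mu_k$, so the same is true of the $k$ largest upper endpoints, among them $U_n$. Also, $\mathcal O$ has $k$ members, so it contains some $i\ge k$, and $L_n\le L_i\le\mu_i\le\mu_k$. This proves \eqref{eq:sandwich}.

The interval $[L_n,U_n]$ thus contains both $\mu_n$ and $\mu_k$, so $g_m(t)\le\sqrt{8\log T/s_n}$ when $s_n\ge1$. A nonzero error is at least $\Delta$, and therefore requires $s_n\le\ell:=8\log T/\Delta^2$. It also requires that the channel be acquired, which raises $s_n$ by one. Hence each value of $s_n$ gives at most one nonzero error on channel $n$. Allowing an error of $1$ for $s_n=0$, the errors on channel $n$ in accurate slots total at most
\[
1+\sum_{1\le s\le\ell}\sqrt{\frac{8\log T}{s}}\le1+2\sqrt{8\ell\log T}=1+\frac{16\log T}{\Delta}.
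\]
Sum over the $N$ channels and add $N+1\le2N$.
\end{proof}

\begin{remark}[The Logarithm in Lemma~\ref{lem:age}]
For general policies, the factor $\log T$ in Lemma~\ref{lem:age} cannot be removed. Take $M=1$, $\mu_1<1$, $\gamma=-\log(1-\mu_1)$ and $j=\lfloor(\log T)/(2\gamma)\rfloor$. Let a policy copy the oracle from the same initial age, except that it uses channel $2$ in the first slot $t<T$ in which its age exceeds $j$. Each block of $j$ slots fails entirely with probability at least $T^{-1/2}$, so this slot exists with probability tending to one. Couple the states so that $X_2(t)\le X_1(t)$. The policy's age is then never below the oracle's, and its single miss costs at least $(1-o(1))(\mu_1-\mu_2)j$ in expectation.
\end{remark}

\section{Conclusion}
We derived the $O(M^2N\log^2T)$ bound on the AoI regret of DLF from three elementary lemmas, with explicit constants and with no feedback after a lost collision. The first two lemmas hold for every policy. They reduce the AoI analysis of other decentralized policies, such as the Thompson Sampling policy of \cite{pjm}, to a bound on the errors made on acquired channels. We have not determined whether the second logarithm is necessary for DLF itself.

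\end{document}
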